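\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\qed}{\hfill$\Box$\par}
\newcommand{\eps}{\epsilon}
\newcommand{\uo}{u_0}
\newcommand{\so}{\sigma_0}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}

\begin{document}
\title{Exact Minimax Risks for the Null Parameters and the Proportion of Non-null Effects under a Gap in the Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jin, Peng and Wang \cite{JPW} introduced a generalized Fourier method for Gaussian mixtures in which the non-null effects have larger means than the null effects and arbitrary variances up to a bound $A$. They proved consistency when the means are separated by a gap $\delta$. We determine how accurate any method can be in this setting. Suppose that $\delta$ is fixed, that the proportion of non-null effects is at most $\eps_0<1/2$, and that the null parameters range over a compact rectangle on which $0<\so^2<A$. If the null is known, the minimax absolute error for the proportion is asymptotic to an explicit constant times
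\[
\exp\Bigl\{-\frac{\delta}{\so}\Bigl(\frac{\log n}{\pi\sqrt{1-\so^2/A}}\Bigr)^{1/2}\Bigr\}.
\]
An unknown null multiplies this risk by an explicit factor of order $\sqrt{\log n}$. We also find the exact asymptotic risks for the null mean and variance. When the proportion is at most $\eps_0n^{-\beta}$ with $0<\beta<1/2$, we obtain all four rates up to constant factors. With a known null and the tuning required in \cite{JPW}, the generalized Fourier estimator of the proportion reaches less than $78\%$ of the optimal exponent.
\end{abstract}

\begin{quote}\small
{\bf Keywords}: empirical null, exact minimax constant, generalized Fourier transformation, heat equation, proportion of non-null effects.
\end{quote}
\begin{quote}\small
{\bf AMS subject classifications}: Primary 62G05, 62C20; secondary 62G20, 30C80.
\end{quote}

\section{Introduction}

In large-scale multiple testing one observes a statistic $X_j$ for each of $n$ hypotheses. Most testing procedures take the null distribution as an input, and many also take the proportion of non-null effects. Efron \cite{Efron} showed that the theoretical null can fit real data poorly, so both inputs may have to be estimated.

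Write $\phi_s$ for the density of $N(0,s)$. A standard model takes the $X_j$ to be independent with density
\begin{equation}\label{model}
f(x)=(1-\eps)\,\phi_{\so^2}(x-\uo)+\eps\int\phi_{\sigma^2}(x-u)\,dH(u,\sigma).
\end{equation}
Here $(\uo,\so^2)$ are the {\it null parameters}, $\eps$ is the {\it proportion of non-null effects}, and $H$ is an unknown mixing distribution.

\subsection{Gaussian mixtures with elevated means}

Some constraint on $H$ is needed for identifiability. Jin and Cai \cite{JC} assume $\sigma\ge\so$. Jin, Peng and Wang \cite{JPW} assume instead that $u>\uo$. They call this model GEM and show that $f$ determines $(\uo,\so^2,\eps)$ in it. Their estimators are built from
\begin{equation}\label{gft}
\varphi_n(t)=\frac1n\sum_{j=1}^n e^{-(1+i)tX_j/\sqrt2},\qquad t=\sqrt{\gamma\log n}.
\end{equation}
Each of their three theorems proves consistency under the assumption
\begin{equation}\label{gap}
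P_H(u\ge\uo+\delta_n,\ 0<\sigma^2\le A)=1,
\end{equation}
provided that the gap $\delta_n$ does not shrink too fast. This is their Example 2 and condition (b).

We ask how far these results can be improved, and answer by computing the minimax risks under (\ref{gap}). Take a fixed gap $\delta$, a fixed bound $\eps\le\eps_0<1/2$, and null parameters in a compact rectangle on which $0<\so^2<A$. Put
\[
\lambda_n=\frac{\log n}{\pi\so^2\sqrt{1-\so^2/A}},\qquad
r_n=\eps_0\exp\Bigl\{-\delta\sqrt{\lambda_n}+\frac{\delta^2}{4\so^2}-\frac{\delta^2}{8(A-\so^2)}\Bigr\}.
\]
Up to factors $1+o(1)$, and in the sense of Definition \ref{def:rate}, the minimax absolute errors are as follows.
\begin{center}
\renewcommand{\arraystretch}{2}
\begin{tabular}{c|c|c|c}
$\eps$, null known & $\eps$, null unknown & $\uo$ & $\so^2$\\ \hline
$r_n$ & $\sqrt2\,\delta\sqrt{\lambda_n}\,r_n$ & $\dfrac{\sqrt2\,\delta\,r_n}{1-\eps_0}$ & $\dfrac{\sqrt2\,\delta\,r_n}{(1-\eps_0)\sqrt{\lambda_n}}$
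\end{tabular}
\end{center}
So no estimator converges at a polynomial rate, however wide the fixed gap is. The variance bound $A$ enters the exponent, and an unknown null has a price that grows with $n$. Our theorems also cover gaps that tend to zero more slowly than $1/\sqrt{\log n}$, and the sparse case $\eps\le\eps_0n^{-\beta}$ with $\beta<1/2$. When $\beta>0$ and the gap does not tend to zero, we find the risks only up to constant factors.

\subsection{Earlier work on optimal rates}

Cai and Jin \cite{CJ} found the minimax rates when $\sigma\ge\so$ and the mixing distribution is smooth. Those rates are the bound on $\eps$ times a negative power of $\log n$, and under slightly stronger conditions an unknown null does not change the rate for the proportion. Kotekal and Gao \cite{KG} removed the smoothness assumption for the null parameters when the variances are equal. Wang, Chai and Gao \cite{WCG} treat confidence intervals in the same model.

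The closest one-sided result is due to Carpentier, Delattre, Roquain and Verzelen \cite{CDRV}. For a fixed proportion, they show that the rate for $\uo$ is $(\log n)^{-3/2}$ under positive shifts with equal variances, and $(\log n)^{-1/2}$ when the non-null effects stochastically dominate the null. Neither model contains (\ref{gap}), since two normal laws with different variances are never stochastically ordered. Cai, Jin and Low \cite{CJL} estimate the proportion in very sparse one-sided mixtures with a known null and equal variances. We know of no earlier minimax result for the class (\ref{gap}).

\subsection{A chirp in place of the generalized Fourier transformation}\label{sec:idea}

For a function $g$ that vanishes on $(-\infty,0]$, let
\[
F(d,v)=\int g(y)\phi_v(y-d)\,dy,\qquad G(s)=F(0,s),\qquad \|G\|=\sup_{0<s\le A}|G(s)|.
\]
A Brownian path that starts at $-d<0$ must hit $0$ before it becomes positive. The hitting time has density $\ell_d(s)=d(2\pi s^3)^{-1/2}e^{-d^2/(2s)}$, so
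\begin{equation}\label{passage}
F(-d,v)=\int_0^vG(s)\,\ell_d(v-s)\,ds.
\end{equation}
It follows that under (\ref{gap}), for every $b\le\uo+\delta_n$,
\begin{equation}\label{bias}
\bigl|E_f\,g(b-X_1)-(1-\eps)F(b-\uo,\so^2)\bigr|\le\eps\|G\|.
\end{equation}
The task is therefore to make $F(\delta_n,\so^2)$ large while keeping $\|G\|\le1$ and the variance of $g(b-X_1)$ small.

The following heuristic guides the proofs. The function $F$ solves $\partial_vF=\frac12\partial_d^2F$. If $G$ oscillates with frequency $\lambda$ near $v$, then $F(d,v)$ has size $e^{d\sqrt\lambda}$. The expectation of (\ref{gft}) oscillates with the same frequency $t^2/2$ at all variances. One does better by letting the frequency vary with the variance, as in a chirp. A maximum principle identifies the highest frequency that $n$ observations can support at $\so^2$.

Several ingredients come from elsewhere. Bounding the risk by a modulus of continuity goes back to Donoho and Liu \cite{DL}. Polyanskiy and Wu \cite{PW} develop the dual form of this method and evaluate it by complex analysis in other models. Test functions that are bounded on the non-null side, and a Hahn--Banach construction of the hypotheses, appear in \cite{CDRV}. Butucea and Tsybakov \cite{BT} obtain exact constants in deconvolution when the bias dominates, as it does here. Identity (\ref{passage}) is classical, and Nguyen and Nguyen \cite{NN} use Brownian exit laws to study the identifiability of Gaussian mixtures. Lemma \ref{lem:growth} is modeled on an inequality of Duffin and Schaeffer \cite{DS} and on weighted potential theory \cite{ST}. Lemma \ref{lem:saddle} starts from the series solution of the sideways heat equation \cite{Cannon}.

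Section \ref{sec:main} develops the method and treats the null parameters. Section \ref{sec:prop} treats the proportion and makes the comparison with \cite{JPW}. The proofs are collected in Section \ref{sec:proofs}.

\section{Main results}\label{sec:main}

\subsection{Asymptotic framework}\label{sec:frame}

Fix $A>0$, $\eps_0\in(0,1/2)$, $\beta\in[0,1/2)$, and compact intervals $U\subset\mathbb R$ and $V\subset(0,A)$ of positive length. Write $L=\log n$ and, as in \cite{CJ}, $\eta_n=\eps_0n^{-\beta}$. Let $\Lambda_n$ be the class of densities (\ref{model}) that satisfy (\ref{gap}) and
\[
0<\eps\le\eta_n,\qquad \uo\in U,\qquad \so^2\in V.
\]
Except in Corollary \ref{cor:threshold}, we assume that
\begin{equation}\label{delta}
\sup_n\delta_n<\infty,\qquad \delta_n\sqrt{\log n}\to\infty.
\end{equation}
The letter $C$ denotes constants that depend only on the fixed quantities and on $\sup_n\delta_n$.

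The exponent in the rates is defined as follows. For $v\in V$, let $\rho=A/v-1$, and let $\alpha$ be the largest number in $[0,\pi/2]$ with
\begin{equation}\label{alpha}
(1-2\beta)\sin\alpha+\beta\alpha\le\frac{\pi\beta}{2\rho}.
\end{equation}
Put
\[
c=1-\frac{2\rho\alpha}{\pi},\qquad w(p)=1+cp+\frac{2\rho}{\pi}\arctan(p\tan\alpha),
\]
where the arctangent is read as $\pi/2$ if $\alpha=\pi/2$. We check in Section \ref{sec:growth} that $c>0$. As $w(1)=2$, there is a unique $p_0>1$ with $w(p_0)=2A/v$. Define
\begin{equation}\label{kappa}
\kappa(v)=\frac{2A(1-2\beta)}{\pi c\,v^2\sqrt{p_0^2-1}}.
\end{equation}
There are two closed forms:
\[
\kappa(v)=\frac1{\pi v\sqrt{1-v/A}}\ \mbox{ if }\beta=0,\qquad
\kappa(v)=\frac{(1-2\beta)A}{\pi v^2\sqrt{\rho}}\ \mbox{ if }\pi\beta(1-\rho)\ge2\rho(1-2\beta).
\]
With $\lambda_n=\kappa(\so^2)\log n$, set
\begin{equation}\label{rn}
r_n=\eta_n\exp\Bigl\{-\delta_n\sqrt{\lambda_n}+\frac{\delta_n^2}{4\so^2}-\frac{\delta_n^2}{8(A-\so^2)}\Bigr\}.
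\end{equation}
To each parameter $T\in\{\eps,\uo,\so^2\}$ we attach a rate $a_n^T$:
\begin{equation}\label{rates}
a_n^{\eps}=\sqrt2\,\delta_n\sqrt{\lambda_n}\,r_n,\qquad
a_n^{\uo}=\frac{\sqrt2\,\delta_nr_n}{1-\eta_n},\qquad
a_n^{\so^2}=\frac{\sqrt2\,\delta_nr_n}{(1-\eta_n)\sqrt{\lambda_n}}.
\end{equation}
These rates depend on $f$ through $\so^2$, so we normalize the loss before taking the worst case.

\begin{definition}\label{def:rate}
We call $a_n(f)$ the minimax rate for $T$ over a class if
\[
\inf_{\hat T}\ \sup_f\ E_f|\hat T-T(f)|\,/\,a_n(f)
\]
stays bounded away from $0$ and $\infty$ as $n\to\infty$. We call the rate exact if this quantity tends to $1$.
\end{definition}

\subsection{The stochastic term}

Let $\Phi_f$ be the distribution function of $f$ and $\hat\Phi_n$ the empirical one. Consider the set
\[
\mathcal C_n=\Bigl\{f\in\Lambda_n:\ \sup_x\bigl|\hat\Phi_n(x)^{1/2}-\Phi_f(x)^{1/2}\bigr|<L/\sqrt n\Bigr\}
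\]
and the estimator
\begin{equation}\label{midrange}
\hat T_n=\tfrac12\Bigl(\sup_{f\in\mathcal C_n}T(f)+\inf_{f\in\mathcal C_n}T(f)\Bigr),
\end{equation}
with $\hat T_n=0$ if $\mathcal C_n$ is empty. Both terms are semicontinuous in the data, so $\hat T_n$ is measurable. Confidence bands are inverted in a similar way in \cite{CJL}.

The size of the test functions that the data can support is described by a weight. It depends on an auxiliary variance $\bar v\in V$. With $\rho=A/\bar v-1$, let
\[
\Omega(\xi)=\tfrac12-\beta+\xi+\min\{\rho\xi,\beta/2\},\qquad
\omega_t(y)=\exp\Bigl\{t\,\Omega\Bigl(\frac{y^2}{4At}\Bigr)\Bigr\}.
\]
Then $\omega_{t'}\ge e^{(1/2-\beta)(t'-t)}\omega_t$ for $t'\ge t$, and
\begin{equation}\label{weight}
n^{1-2\beta}\omega_L(y)^{-2}=\max\bigl\{e^{-y^2/(2\bar v)},\ n^{-\beta}e^{-y^2/(2A)}\bigr\}.
\end{equation}

\begin{lemma}\label{lem:stoch}
Let $\tau=L-C_*(\log L+\delta_n\sqrt L\,1_{\{\beta>0\}})$, where $C_*$ is a sufficiently large constant. The following hold for large $n$.
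\begin{description}
\item[a.] $P_f(f\notin\mathcal C_n)\le n^{-2}$ for all $f\in\Lambda_n$.
\item[b.] If $f\in\Lambda_n$, $\so^2\le\bar v$ and $b\le\uo+\delta_n$, then $\Phi_f(b-y)\le L^{-9}n\eta_n^2\,\omega_\tau(y)^{-2}$ for all $y\ge0$.
\item[c.] Let $f,\tilde f\in\mathcal C_n$ both satisfy the conditions in (b). If $g$ is absolutely continuous on $\mathbb R$, has compact support in $[0,\infty)$, and satisfies $\int|g'|/\omega_\tau\le L^2$, then
\[
|E_f\,g(b-X_1)-E_{\tilde f}\,g(b-X_1)|\le\eta_n/L.
\]
\end{description}
\end{lemma}

\subsection{The bias term}

Throughout, $L/3\le t\le L$. All error terms are uniform in $t$, in the variances taken from $V$, and in the test functions.

\begin{definition}
A real function $g$ that vanishes on $(-\infty,0]$ is $t$-admissible if $\|G\|\le2$ and $\int g^2\omega_t^{-2}\le t^3$. We write $\|G\|_+=\max\{1,\|G\|\}$.
\end{definition}

For such a $g$, the function $G$ is analytic in the region $\re(1/s)>1/(2A)$. The first lemma limits how fast it can oscillate.

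\begin{lemma}\label{lem:growth}
The function $\kappa$ is positive and Lipschitz on $V$. For each $\bar v\in V$ there is a real function $\theta$ on $(0,A]$ with the following properties.
\begin{description}
\item[a.] It is analytic on a fixed complex neighborhood of $V$, where $1/C\le|\theta'|\le C$. Also $\theta'>0$ on $V$ and $\theta'(\bar v)=\kappa(\bar v)$. If $\beta=0$, then $\theta'=\kappa$ on all of $V$.
\item[b.] Every $t$-admissible $g$ satisfies
\[
|G(s)|\le(1+o(1))\,\|G\|_+\cosh(t\,\im\theta(s))\qquad\mbox{for }\mathrm{dist}(s,V)\le t^{-1/3}.
\]
\end{description}
\end{lemma}

Next we pass from $G$ to $F$. For $v\in V$ and $d\le C$, put
\[
\lambda=t\theta'(v),\qquad K=d\sqrt\lambda,\qquad F_j=\lambda^{-j/2}\partial_d^jF(d,v),
\]
\[
M=M_t(d,v)=\exp\Bigl\{-it\theta(v)+(1-i)K+\frac{d^2\theta''(v)}{4\theta'(v)}\Bigr\}.
\]
For $d>0$, define the {\it envelope} of $g$ at $(d,v)$ by
\[
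\mathcal E(x)=2G(s)e^{it\theta(s)},\qquad s=v+\frac{d\,x}{2\sqrt\lambda},\qquad \im x\ge0.
\]

\begin{lemma}\label{lem:saddle}
Let $g$ be $t$-admissible. If $K$ is bounded above, then $F_0=O(1)$. If $K\to\infty$, the following hold.
\begin{description}
\item[a.] $|\mathcal E(1+i)|\le(1+o(1))\|G\|_+$ and $|\mathcal E'(1+i)|\le(\frac12+o(1))\|G\|_+$.
\item[b.] For each fixed $j\ge0$, $F_j=\re[(1-i)^jM\mathcal E(1+i)]+o(|M|)$.
\item[c.] There are bounded real numbers $b_0,b_1$, not depending on $g$, such that
\[
D:=K\bigl(F_0-F_1+\tfrac12F_2\bigr)+b_0F_0+b_1F_1=\re[(1-i)M\mathcal E'(1+i)]+o(|M|).
\]
\end{description}
\end{lemma}

Part (c) explains the price of an unknown null. The numbers $F_0,F_1,F_2$ measure the response of $E_f\,g(b-X_1)$ to changes in $\eps,\uo,\so^2$. Since $1-p+p^2/2$ vanishes at $p=1-i$, one joint change of the three parameters is invisible to every admissible test function at leading order.

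Each of the two bounds in part (a) can be attained.

\begin{lemma}\label{lem:chirp}
Let $v_1\in V$. There are complex, absolutely continuous functions $g_t$, supported in $[0,C\sqrt L]$ and given explicitly by (\ref{gt}), such that
\begin{equation}\label{size}
|g_t|\le C\omega_t,\qquad \int|g_t'|/\omega_t\le CL.
\end{equation}
There is also a function $\chi$, not depending on $t$, with $|\chi|\le1$ and $\chi(v_1)=1$, such that the following hold for all complex $\varpi$ with $|\varpi|=1$.
\begin{description}
\item[a.] The function $\re(\varpi g_t)$ is $t$-admissible and has $\|G\|\le1+o(1)$. If $K\to\infty$, its envelope at $(d,v)$ is $\varpi\chi(v)+o(1)$.
\item[b.] If $t=\tau$, $v=v_1$ and $K\to\infty$, there is a function $g^\sharp$ with the same regularity, support and bounds (\ref{size}) such that $\re(\varpi g^\sharp)$ is $\tau$-admissible, has $\|G\|\le1+o(1)$, and has envelope
\[
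\varpi\,\frac{x-1-i}{x-1+i}+o(1).
\]
\end{description}
The envelope approximations are locally uniform in $\im x>0$.
\end{lemma}

These lemmas determine how far apart the parameters of two indistinguishable densities can be. In the next two statements $B\ge1$ is a constant, and $B=1$ if $\beta=0$ or $\delta_n\to0$.

\begin{lemma}\label{lem:upper}
Uniformly over the data and over $f,\tilde f\in\mathcal C_n$, for each $T\in\{\eps,\uo,\so^2\}$,
\[
a_n^T(\tilde f)\sim a_n^T(f),\qquad |T(f)-T(\tilde f)|\le(2B+o(1))\,a_n^T(f).
\]
\end{lemma}

\begin{lemma}\label{lem:lower}
There are two sequences of pairs $f,\tilde f\in\Lambda_n$ with $n\int(f^{1/2}-\tilde f^{1/2})^2\to0$ and the following properties.
\begin{description}
\item[a.] In the first, $a_n^T(\tilde f)\sim a_n^T(f)$ and $|T(f)-T(\tilde f)|\ge(2/B-o(1))\,a_n^T(f)$ for all three parameters $T$.
\item[b.] In the second, $f$ and $\tilde f$ share any prescribed null parameters in $U\times V$, and their proportions differ by at least $(2/B-o(1))\,r_n$.
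\end{description}
\end{lemma}

\begin{thm}\label{thm:null}
In the framework of Section \ref{sec:frame}, assume (\ref{delta}). Then $a_n^{\uo}$ and $a_n^{\so^2}$ are the minimax rates for $\uo$ and $\so^2$ over $\Lambda_n$. They are exact if $\beta=0$ or $\delta_n\to0$. The estimator (\ref{midrange}) attains the rates, and in the exact cases it also attains the constants.
\end{thm}

The estimator (\ref{midrange}) uses the description of $\Lambda_n$, including $\delta_n$, $\eta_n$ and $A$. We make no claim about adaptation, computing time or accuracy at moderate $n$.

\section{Estimating the proportion of non-null effects}\label{sec:prop}

\subsection{Known null parameters}

When the null is known, a linear estimator suffices. Take $\bar v=v_1=\so^2$, $M=M_\tau(\delta_n,\so^2)$ and $g=\re(\overline Mg_\tau)/|M|$. Define
\begin{equation}\label{linear}
\hat\eps_n=1-\frac{1}{nF(\delta_n,\so^2)}\sum_{j=1}^ng(\uo+\delta_n-X_j).
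\end{equation}

\begin{thm}\label{thm:known}
In the framework of Section \ref{sec:frame}, assume (\ref{delta}) and fix $(\uo,\so^2)\in U\times V$. Then $r_n$ is the minimax rate for $\eps$ over the members of $\Lambda_n$ with these null parameters. It is exact if $\beta=0$ or $\delta_n\to0$. The estimator (\ref{linear}) attains the rate, and in the exact cases it also attains the constant.
\end{thm}

We compare this with the estimator $1-e^{(1+i)\uo t/\sqrt2-i\so^2t^2/2}\varphi_n(t)$ of \cite[Theorem 3.1]{JPW}, where $t=\sqrt{\gamma\log n}$. For $\eps=\eta_n$, that theorem requires $\gamma<(1-2\beta)/A$. Let $H$ be the point mass at $u=\uo+\delta_n$, $\sigma^2=\so^2+\sqrt2\delta_n/t$. The bias is then $-\eta_ne^{-\delta_nt/\sqrt2}$. So for large $n$ the worst-case risk of this estimator, and of its real part, is at least
\[
\eta_n\exp\Bigl\{-\delta_n\sqrt{(1-2\beta)\log n/(2A)}\Bigr\}.
\]
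On the other hand, in (\ref{kappa}) we have $c(p_0-1)\le w(p_0)-w(1)=2\rho$ and $c\le1$. Hence $c^2(p_0^2-1)\le4\rho(1+\rho)$, and
\[
\kappa(v)\ge\frac{1-2\beta}{\pi v\sqrt{1-v/A}}\ge\frac{3\sqrt3}{\pi}\cdot\frac{1-2\beta}{2A}.
\]
The coefficient of $\delta_n\sqrt{\log n}$ for the generalized Fourier estimator is thus at most $(\pi/(3\sqrt3))^{1/2}<0.78$ times the optimal one. For fixed $\so^2$, the ratio tends to $0$ as $A\to\infty$.

For example, the first simulation in \cite{JPW} has $\so^2=1$, $A=2.25$ and $\delta=2$. With $\beta=0$, the minimax risk over that class decays like $e^{-1.31\sqrt{\log n}}$, against at best $e^{-0.94\sqrt{\log n}}$ for the generalized Fourier estimator (both exponents are rounded).

\subsection{Unknown null parameters}

It is remarked in \cite[Section 3.2]{JPW} that plugging in estimated null parameters costs their estimator nothing in bias or variability. For the best estimators there is a cost, namely the factor $\sqrt2\,\delta_n\sqrt{\lambda_n}$, which tends to infinity.

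\begin{thm}\label{thm:unknown}
In the framework of Section \ref{sec:frame}, assume (\ref{delta}). Then $a_n^\eps=\sqrt2\,\delta_n\sqrt{\lambda_n}\,r_n$ is the minimax rate for $\eps$ over $\Lambda_n$. It is exact if $\beta=0$ or $\delta_n\to0$. The estimator (\ref{midrange}) attains the rate, and in the exact cases it also attains the constant.
\end{thm}

Condition (b) of \cite{JPW} asks that $\delta_n\sqrt{\log n}$ be at least a multiple of $\log\log n$. The two theorems above give the weakest possible condition.

\begin{cor}\label{cor:threshold}
Let $\delta_n$ be any bounded positive sequence. Whether or not the null parameters are known, an estimator with $\sup_fE_f|\hat\eps-\eps|=o(\eta_n)$ exists if and only if $\delta_n\sqrt{\log n}\to\infty$.
\end{cor}

\section{Proofs}\label{sec:proofs}

We use two standard facts from potential theory \cite{Ransford}. The {\it extended maximum principle} says that a subharmonic function on a subdomain of a half-plane is nonpositive if it is bounded above and has nonpositive upper limits at all but finitely many boundary points. The {\it two-constants theorem} implies that uniformly bounded analytic functions on half-discs that are $o(1)$ on the diameters are $o(1)$ on the concentric half-discs of half the radius.

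\subsection{Proof of Lemma \ref{lem:stoch}}

The Kullback--Leibler divergence between Bernoulli laws with means $p'$ and $p$ is at least $(\sqrt{p'}-\sqrt p)^2$. By Chernoff's bound, for each $x$,
\[
P_f\bigl(|\hat\Phi_n(x)^{1/2}-\Phi_f(x)^{1/2}|>(L-2)/\sqrt n\bigr)\le2e^{-(L-2)^2}.
\]
Apply this at the $n-1$ points where $\Phi_f=k/n$. Between consecutive points, and beyond the extreme ones, $\Phi_f^{1/2}$ varies by at most $n^{-1/2}$. Monotonicity and a union bound give (a).

For (b), the Gaussian tail bound gives
\[
\Phi_f(b-y)\le e^{\delta_ny/\bar v-y^2/(2\bar v)}+\eta_ne^{-y^2/(2A)}.
\]
Recall that $\bar v\le\max V<A$. If $\beta=0$, the first term is at most $Ce^{-y^2/(2A)}$. If $\beta>0$ and $C_1$ is a large constant, it is at most $n^{-\beta}e^{-y^2/(2A)}$ for $y\ge C_1\sqrt L$, and at most $e^{C\delta_n\sqrt L}e^{-y^2/(2\bar v)}$ for smaller $y$. By (\ref{weight}),
\[
\Phi_f(b-y)\le C\exp\bigl\{C\delta_n\sqrt L\,1_{\{\beta>0\}}\bigr\}\,n\eta_n^2\,\omega_L(y)^{-2}.
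\]
Since $\omega_L^{-2}\le e^{-(1-2\beta)(L-\tau)}\omega_\tau^{-2}$, (b) holds once $C_*$ is large.

For (c), we have $|\Phi_f^{1/2}-\Phi_{\tilde f}^{1/2}|\le2L/\sqrt n$. With (b), this gives $|\Phi_f-\Phi_{\tilde f}|(b-y)\le L^{-3}\eta_n/\omega_\tau(y)$. Now use $E_f\,g(b-X_1)=\int_0^\infty g'(y)\Phi_f(b-y)\,dy$. \qed

\subsection{Proof of Lemma \ref{lem:growth}}\label{sec:growth}

{\it The constants.} Take $\rho,\alpha,c,w$ as in Section \ref{sec:frame} with $v=\bar v$. Inequality (\ref{alpha}) reads $(1-2\beta)\sin\alpha\le\pi\beta c/(2\rho)$, with equality unless $\alpha=\pi/2$. If $\beta>0$, then $\alpha>0$ and so $c>0$. If $\beta=0$, then $\alpha=0$ and $c=1$. In both cases $\xi_1=(1-2\beta)/(\pi c)$ satisfies
\begin{equation}\label{kink}
\xi_1\sin\alpha=\min\{\xi_1,\ \beta/(2\rho)\}.
\end{equation}
When $\beta>0$, the left side of (\ref{alpha}) has derivative at least $\beta$. Thus $\alpha$ is always Lipschitz in $\bar v$. The function $\arctan(p\tan\alpha)=\arg(\cos\alpha+ip\sin\alpha)$ is smooth in $p>0$ and $\alpha\in[0,\pi/2]$, and $w'\ge c$. Therefore $p_0$ and $\kappa$ are Lipschitz on $V$.

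{\it The function $\theta$.} With principal branches, put
\[
W(q)=w\Bigl(\sqrt{1+\xi_1^2/q^2}\Bigr).
\]
Off the segment $[-i\xi_1,i\xi_1]$ the square root has positive real part. There $W$ is analytic, $\re W>1$ and $W(-\bar q)=\overline{W(q)}$. On $(0,\infty)$ we have $W'<0$, and $W$ decreases from $\infty$ to $2$. At infinity, $W=2+O(q^{-2})$. As $q\to0$ with $\re q>0$,
\begin{equation}\label{pole}
W(q)=\frac{1-2\beta}{\pi q}+O(1).
\end{equation}
At $q=i\xi$ with $0<\xi<\xi_1$, the square root has boundary values $\pm i(\xi_1^2/\xi^2-1)^{1/2}$. Seen from the right half-plane, the real part of $\arctan(ix)$ is $0$ for $|x|<1$ and $\pi/2$ for $|x|>1$. So by (\ref{kink}), on both sides of the segment,
\begin{equation}\label{reW}
\re W(i\xi)=1+\rho\,1_{\{\xi<\xi_1\sin\alpha\}}=\Omega'(\xi),\qquad \xi\ne\xi_1\sin\alpha.
\end{equation}
If $0<\alpha<\pi/2$, then near $i\xi_1\sin\alpha$ the real part of $W$ is bounded and the imaginary part has a logarithmic singularity.

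Let $\mathcal D$ be the upper half-plane with the slit $(0,i\xi_1]$ removed. Let $\Psi$ be a primitive of $W$ on $\mathcal D$ that is real on $(0,\infty)$. The function $\Psi(q)+\overline{\Psi(-\bar q)}$ has derivative zero and is real on the imaginary axis above the slit. Hence $\im\Psi(-\bar q)=\im\Psi(q)$, and $\Psi$ is real on $(-\infty,0)$ as well. By (\ref{pole}), $\im\Psi=\pi^{-1}(1-2\beta)\arg q+O(|q|)$ near $0$ in the first quadrant. Integrating (\ref{reW}) gives, on both sides of the slit,
\begin{equation}\label{imPsi}
\im\Psi(i\xi)=\Omega(\xi).
\end{equation}

The harmonic function $\mathcal U=\im(\Psi-qW)$ is bounded on $\mathcal D$. This follows from the expansions at $0$ and $\infty$, and at the logarithmic singularity from $\im(qW)=\re q\,\im W+\im q\,\re W$. It vanishes on $\mathbb R\setminus\{0\}$. Let $\Omega^*(x)=\max_{\xi\ge0}\{\Omega(\xi)-x\xi\}$, which is bounded and continuous for $x\ge1$. Since $\Omega$ is concave, (\ref{reW}) and (\ref{imPsi}) show that on the slit
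\begin{equation}\label{Uslit}
\mathcal U=\Omega(\xi)-\xi\Omega'(\xi)=\Omega^*(\re W)\ge\tfrac12-\beta.
\end{equation}

For $0<s<A$, let $q>0$ solve $W(q)=2A/s$, and define
\[
\theta(s)=\Psi(q)-qW(q).
\]
Extend $\theta$ to $s=A$ by continuity. Differentiation gives $\theta'(s)=2Aq/s^2$. At $s=\bar v$ we have $q=\xi_1/\sqrt{p_0^2-1}$, so $\theta'(\bar v)=\kappa(\bar v)$. If $\beta=0$, then $W$ does not depend on $\bar v$, and $\theta'=\kappa$. The rest of (a) follows from the inverse function theorem and compactness. Points $s$ near $V$ with $\im s>0$ correspond to points $q\in\mathcal D$, and there $\im\theta(s)=\mathcal U(q)$.

{\it The bound on $G$.} Fix $v\in V$ and put
\[
G_1(s)=\frac{2\sqrt{sv}}{s+v}\cdot\frac{G(s)}{\|G\|_+},\qquad s(q)=\frac{2A}{W(q)+1/t}.
\]
For real $q\ne0$ we have $G_1(s(q))\in[-1,1]$. For $q\in\mathcal D$ we have $|s(q)+v|\ge v$. With $\xi=y^2/(4At)$, the Cauchy--Schwarz inequality then gives
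\[
|G_1(s(q))|\le C\int_0^\infty|g(y)|e^{-t\xi\,\re W-\xi}\,dy\le Ct^2e^{t\Omega^*(\re W)}.
\]
Let $\mathcal G(z)=\log|z+\sqrt{z^2-1}|\ge0$ be the Green function of the complement of $[-1,1]$. It is continuous and subharmonic on $\mathbb C$, vanishes on $[-1,1]$, and satisfies $\mathcal G(z)\le\log(1+2|z|)$ and $|z|\le\cosh\mathcal G(z)$. By (\ref{Uslit}) and the extended maximum principle,
\[
\mathcal G\bigl(G_1(s(q))\bigr)\le(t+C\log t)\,\mathcal U(q),\qquad q\in\mathcal D.
\]

Now let $|s-v|\le t^{-1/3}$ and $\im s>0$. Define $s^*$ by $2A/s^*=2A/s-1/t$. Then $s=s(q)$ for a point $q\in\mathcal D$ with $\mathcal U(q)=\im\theta(s^*)$. The function $\theta(s^*)-\theta(s)$ is real for real $s$ and has derivative $O(1/t)$. Therefore $(t+C\log t)\mathcal U(q)=t\,\im\theta(s)+o(1)$. Also $2\sqrt{sv}/(s+v)=1+o(1)$. This proves (b) for $\im s>0$, and the other points follow by continuity and conjugation. \qed

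\subsection{Proof of Lemma \ref{lem:saddle}}

Let $S(d,v)=F(d,v)+F(-d,v)$. The function $F$ is entire in $d$ and solves the heat equation, so $S=2\sum_{k\ge0}(2d^2)^kG^{(k)}(v)/(2k)!$. On any horizontal line in the upper half-plane, integration by parts gives $\int z^{-2k}\phi_1(z)\,dz=(-2)^kk!/(2k)!$. Integrating the Taylor series of $G$ term by term, we obtain
\begin{equation}\label{contour}
S(d,v)=2\int\phi_1(z)\,G(v-d^2/z^2)\,dz
\end{equation}
on every such line on which $d^2/|z|^2$ is sufficiently small.

Suppose that $K$ is bounded above. If $d\le0$, then $|F_0|\le2$ by (\ref{passage}). If $d>0$, use the line $\im z=1$. There $d^2/z^2=O(1/t)$, so $G$ is bounded by Lemma \ref{lem:growth}. Hence $S$ and $F_0$ are bounded.

From now on $K\to\infty$. By Lemma \ref{lem:growth},
\[
|\mathcal E(x)|\le(1+o(1))\,\|G\|_+\bigl(1+e^{-2t\,\im\theta(s)}\bigr)
\]
on upper half-discs whose radii tend to infinity. On these half-discs $2t\,\im\theta(s)\sim K\,\im x$. So $\mathcal E/\|G\|_+$ forms a normal family, and every limit maps the upper half-plane into the closed unit disc. The Schwarz--Pick lemma gives (a).

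The operators $d\,\partial_d$ and $-z\,\partial_z$ agree on $G(v-d^2/z^2)$. Integrating by parts in (\ref{contour}) shows that $d^j\partial_d^jS$ is given by the same integral with an extra factor. This factor is a polynomial in $z^2$ with leading term $(-z^2)^j$. It equals $1-z^2$ for $j=1$ and $z^4-3z^2$ for $j=2$. Also, by scaling, $\int_0^\infty|\partial_d^j\ell_d(s)|\,ds=C_jd^{-j}$, so (\ref{passage}) gives $d^j\partial_d^j[F(-d,v)]=O(1)$.

Put $z=\sqrt K\zeta$, and let $I_j$ be the right side of (\ref{contour}) with the extra factor $\zeta^{2j}$. Then
\begin{equation}\label{FI}
F_j=(-1)^jI_j+O\Bigl(1+K^{-1}\sum_{k<j}|I_k|\Bigr),
\end{equation}
\begin{equation}\label{FI2}
K(2F_0-2F_1+F_2)=K(I_2+2I_1+2I_0)-2I_0-3I_1+O(K).
\end{equation}

We evaluate $I_j$ by the saddle point method. Let $\Xi(\zeta)=-\zeta^2/2+i/\zeta^2$ and $\zeta_*=2^{1/4}e^{3\pi i/8}$. Then
\[
\zeta_*^2=-1+i,\qquad \Xi(\zeta_*)=1-i,\qquad \Xi'(\zeta_*)=0,\qquad \Xi''(\zeta_*)=-4.
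\]
Integrate over the horizontal line through $\zeta_*$, and let $\Gamma$ be its right half. The left half contributes the complex conjugate. For $\zeta=\zeta_1+i\zeta_2\in\Gamma$,
\[
\frac{\partial}{\partial\zeta_1}\re\Xi=-\zeta_1+\frac{2\zeta_2(\zeta_2^2-3\zeta_1^2)}{(\zeta_1^2+\zeta_2^2)^3}.
\]
This is strictly decreasing for $\zeta_1\le\zeta_2/\sqrt3$ and negative afterwards. So $\zeta_*$ is the unique maximizer of $\re\Xi$ on $\Gamma$.

The point $s=v-d^2/z^2$ corresponds to the envelope variable $x(\zeta)=-2/\zeta^2$. On $\Gamma$ this is bounded and has nonnegative imaginary part, and $x(\zeta_*)=1+i$. With $\gamma_0=d^2\theta''(v)/(4\theta'(v))$, let
\[
R(\zeta)=e^{-it[\theta(s)-\theta(v)]+i\lambda(s-v)-\gamma_0}
=\exp\bigl\{-\tfrac i2\gamma_0x(\zeta)^2-\gamma_0+O(t^{-1/2})\bigr\}.
\]
Then $R(\zeta_*)=1+o(1)$. Substituting $G=\frac12\mathcal Ee^{-it\theta}$ gives the identity
\[
I_j=\re\Bigl[M\sqrt{2K/\pi}\int_\Gamma\zeta^{2j}R(\zeta)\,\mathcal E(x(\zeta))\,e^{K[\Xi(\zeta)-\Xi(\zeta_*)]}\,d\zeta\Bigr].
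\]
The factors $R$ and $\mathcal E\circ x$ are uniformly bounded on $\Gamma$. They are analytic and uniformly bounded in a fixed neighborhood of $\zeta_*$. Laplace's method therefore yields, uniformly in $g$,
\[
I_j=\re[(-1+i)^jM\mathcal E(1+i)]+o(|M|).
\]
With (\ref{FI}), this proves (b).

The combination $I_2+2I_1+2I_0$ carries the factor $Q(\zeta)=\zeta^4+2\zeta^2+2$, which vanishes at $\zeta_*$. Thus $P=Q/\Xi'$ is analytic near $\zeta_*$, and $P(\zeta_*)=-i\zeta_*$. On a short fixed segment around $\zeta_*$, write $KQe^{K\Xi}=P\,(e^{K\Xi})'$ and integrate by parts. The boundary terms and the rest of $\Gamma$ contribute $O(|M|e^{-K/C})$. Laplace's method gives
\[
K(I_2+2I_1+2I_0)=-\re\bigl[M\,\{P\cdot R\cdot(\mathcal E\circ x)\}'(\zeta_*)\bigr]+o(|M|).
\]
Here $-P(\zeta_*)x'(\zeta_*)=-2i(1+i)=2(1-i)$. By (\ref{FI2}),
\[
K\bigl(F_0-F_1+\tfrac12F_2\bigr)=\re\bigl[M\{(1-i)\mathcal E'(1+i)+b_*\mathcal E(1+i)\}\bigr]+o(|M|),
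\]
where $b_*$ is bounded and does not depend on $g$. Choose real $b_0,b_1$ with $b_0+(1-i)b_1=-b_*$. Then (c) follows from (b). \qed

\subsection{Proof of Lemma \ref{lem:chirp}}

{\it Construction.} Let $w_1=2A/v_1$, let $q_1>0$ solve $W(q_1)=w_1$, and put $\mu=-W'(q_1)>0$ and $h=L^{-2/5}$. In this proof $w\ge2$ is a real variable. Define
\[
Z_0(x)=(1-ix)^{-5},\qquad Z(q)=\frac q{q_1}Z_0\Bigl(\frac{q-q_1}h\Bigr),\qquad
J(w)=\int_{\mathbb R}e^{-it[\Psi(q)-wq]}Z(q)\,dq.
\]
For fixed $t$ and $w$, the integrand is analytic and bounded in $\mathcal D$. It is $O(|q|^{-4})$ at infinity, because $\Psi=2q+O(1)$. So the contour can be folded onto the slit. With $\Psi_+$ and $\Psi_-$ the boundary values from the right and from the left,
\[
J(w)=\int_0^{\xi_1}Y(\xi)e^{-tw\xi}\,d\xi,\qquad
Y(\xi)=i\bigl(e^{-it\Psi_+(i\xi)}-e^{-it\Psi_-(i\xi)}\bigr)Z(i\xi).
\]
Let $c_t=e^{-i\pi/4}\sqrt{t\mu/(2\pi)}$, and set
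\begin{equation}\label{gt}
g_t(y)=c_t\sqrt{2\pi v_1}\;\frac{y}{2At}\;Y\Bigl(\frac{y^2}{4At}\Bigr)\,1_{\{0<y<\sqrt{4At\xi_1}\}}.
\end{equation}
By (\ref{imPsi}), $|g_t|\le C\omega_t$. The function $g_t$ vanishes at both ends of its support, since $\Psi_+=\Psi_-$ at the tip of the slit. Its derivative with respect to $\xi=y^2/(4At)$ is at most $C\omega_t(1+t\xi|W(i\xi)|)$ in modulus. The function $\xi|W(i\xi)|$ has at worst a logarithmic singularity, and its integral is bounded. This proves absolute continuity and (\ref{size}).

{\it Values on the real axis.} By a change of variables, the function $G$ associated with $g_t$ is $G_t(s)=\sqrt{w/w_1}\,c_tJ(w)$, where $w=2A/s$. Put $x_w=-(w-w_1)/\mu$ and $\chi(s)=Z_0(x_w/h)$. We claim that
\begin{equation}\label{Gt}
G_t(s)=\chi(s)e^{-it\theta(s)}+o(1)\qquad\mbox{uniformly on }(0,A].
\end{equation}

Write $q=q_1+x$. In $J$, replace $\Psi$ by its quadratic Taylor polynomial at $q_1$, and replace $Z$ by $Z_0(x/h)$. Both phases are real, so this changes $c_tJ$ by at most
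\[
C\sqrt t\int(t|x|^3+|x|)\,|Z_0(x/h)|\,dx\le C\sqrt t\,(th^4+h^2)=o(1).
\]
After completing the square, what remains is
\[
e^{-it\Pi(w)}\,c_t\int e^{it\mu(x-x_w)^2/2}Z_0(x/h)\,dx,\qquad
\Pi(w)=\Psi(q_1)-wq_1+\frac{(w-w_1)^2}{2\mu}.
\]
Since $Z_0(x)=\frac1{24}\int_0^\infty k^4e^{-k+ikx}\,dk$, the Fresnel formula shows that this equals
\[
\frac{e^{-it\Pi(w)}}{24}\int_0^\infty k^4e^{-k+ikx_w/h-ik^2/(2t\mu h^2)}\,dk
=e^{-it\Pi(w)}\chi(s)+O\bigl(1/(th^2)\bigr).
\]
The polynomial $\Pi$ is the quadratic Taylor polynomial of $w\mapsto\theta(2A/w)$ at $w_1$. Replacing it by $\theta$ costs at most $Ct|w-w_1|^3|\chi(s)|\le Cth^3=o(1)$.

It remains to remove the factor $\sqrt{w/w_1}$. As $Z(0)=0$, integration by parts on each half-line gives
\[
(w-w_1)J(w)=\int_{\mathbb R}e^{-it[\Psi(q)-wq]}\bigl[(W(q)-w_1)Z(q)+iZ'(q)/t\bigr]\,dq.
\]
We have $|q(W(q)-w_1)|\le C|q-q_1|$ on $\mathbb R$, so this is $O(h^2+1/t)$. Hence $|\sqrt{w/w_1}-1|\,|c_tJ(w)|=o(1)$ uniformly in $w$, and (\ref{Gt}) follows.

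{\it Part (a).} Let $g=\re(\varpi g_t)$. Admissibility and $\|G\|\le1+o(1)$ follow from (\ref{size}) and (\ref{Gt}). On the upper half-disc $|s-v|\le L^{-9/20}$, consider
\[
2G(s)e^{it\theta(s)}-\varpi\chi(v)-\overline{\varpi\chi(v)}\,e^{2it\theta(s)}.
\]
This function is bounded by Lemma \ref{lem:growth}. On the diameter $\chi(s)=\chi(v)+O(L^{-1/20})$, so there it is $o(1)$ by (\ref{Gt}). By the two-constants theorem it is $o(1)$ at $s=v+dx/(2\sqrt\lambda)$, locally uniformly in $\im x>0$. At these points $|e^{2it\theta(s)}|\to0$. This proves (a).

{\it Part (b).} For $\im x\ge0$,
\[
\mathcal B(x):=\frac{x-1-i}{x-1+i}=1-2\int_0^\infty e^{-(1+i)k+ikx}\,dk.
\]
Let $t_k=\tau(1-2k/K)$, and define
\[
g^\sharp=g_\tau-2\int_0^{K/4}e^{-(1+i)k-i(\tau-t_k)\theta(v)}\,g_{t_k}\,dk.
\]
Since $\tau/2\le t_k\le\tau$, the bounds (\ref{size}) carry over. Put $\vartheta(s)=2\tau[\theta(s)-\theta(v)]/K$. By (\ref{Gt}), the function $G$ associated with $g^\sharp$ is $\mathcal B(\vartheta(s))\chi(s)e^{-i\tau\theta(s)}+o(1)$ on $(0,A]$. Its modulus is at most $1+o(1)$, because $|\mathcal B|=1$ on $\mathbb R$. Applying (a) to each $g_{t_k}$ and integrating, we find that the envelope of $\re(\varpi g^\sharp)$ is $\varpi\mathcal B(\vartheta(s))+o(1)$. Finally, $\vartheta(s)=x+o(1)$ at $s=v+dx/(2\sqrt\lambda)$. \qed

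\subsection{Proof of Lemma \ref{lem:upper}}

It suffices to treat an arbitrary sequence of pairs. Let their parameters be $(\eps,u,v)$ and $(\tilde\eps,\tilde u,\tilde v)$. Put
\[
\bar v=\max\{v,\tilde v\},\qquad b=\min\{u,\tilde u\}+\delta_n,\qquad d=b-u,\qquad\tilde d=b-\tilde u.
\]
Label the pair so that $k=d\sqrt{\theta'(v)}$ is at least $\tilde k=\tilde d\sqrt{\theta'(\tilde v)}$. One of $d,\tilde d$ equals $\delta_n$, so $k\sqrt L\to\infty$. Take $v_1=v$ in Lemma \ref{lem:chirp}. By (\ref{bias}) and Lemma \ref{lem:stoch}(c), each of its real test functions with $t\le\tau$ satisfies
\begin{equation}\label{compare}
|(1-\tilde\eps)F(\tilde d,\tilde v)-(1-\eps)F(d,v)|\le(2+o(1))\,\eta_n.
\end{equation}

{\it Step 1: localization.} By Lemmas \ref{lem:saddle} and \ref{lem:chirp}, the complex function $g_t$ has $F(d,v)=(1+o(1))M_t(d,v)$, which tends to infinity in modulus. By (\ref{compare}), so does $F(\tilde d,\tilde v)$. The first assertion of Lemma \ref{lem:saddle} forces $\tilde k\sqrt L\to\infty$. Therefore $F(\tilde d,\tilde v)=(\chi(\tilde v)+o(1))M_t(\tilde d,\tilde v)$. Our labeling ensures that $|M_t(\tilde d,\tilde v)|\le C|M_t(d,v)|$. So (\ref{compare}) gives
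\[
\frac{(1-\tilde\eps)\chi(\tilde v)M_t(\tilde d,\tilde v)}{(1-\eps)M_t(d,v)}\to1
\qquad\mbox{uniformly in }t\in[\tau/2,\tau].
\]
As a function of $t$, the left side is a constant times
\[
\exp\bigl\{-it[\theta(\tilde v)-\theta(v)]+(1-i)\sqrt t\,(\tilde k-k)\bigr\}.
\]
The exponent is continuous in $t$, so it varies by $o(1)$ over the interval. Its real part shows that $\sqrt L(\tilde k-k)\to0$. Its imaginary part then shows that $L(\tilde v-v)\to0$. Hence also $\sqrt L(\tilde d-d)\to0$. Since $\kappa$ is Lipschitz, $a_n^T(\tilde f)\sim a_n^T(f)$.

{\it Step 2: linearization.} Let $\lambda,K,M$ refer to $t=\tau$ and the point $(d,v)$. Define $\Delta=(\Delta_0,\Delta_1,\Delta_2)$ by
\begin{equation}\label{Delta}
\Delta_0=\eps-\tilde\eps,\qquad
\Delta_1=(1-\tilde\eps)\sqrt\lambda\,(\tilde d-d),\qquad
\Delta_2=\tfrac12(1-\tilde\eps)\lambda\,(\tilde v-v).
\end{equation}
By Step 1, $\Delta_1$ and $\Delta_2$ tend to $0$, so $|M_\tau|$ is comparable to $|M|$ on the segment from $(d,v)$ to $(\tilde d,\tilde v)$. Use Taylor's formula, the heat equation, and Lemma \ref{lem:saddle}(b) with $j\le4$. For every $\tau$-admissible $g$, this gives
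\begin{equation}\label{taylor}
(1-\tilde\eps)F(\tilde d,\tilde v)-(1-\eps)F(d,v)=\sum_{j=0}^2\Delta_jF_j+O\bigl(|M|(\Delta_1^2+\Delta_2^2)\bigr).
\end{equation}
For $t=\nu^2\tau$ with $\nu\in\{3/4,1\}$, the same formula holds with $\nu^j\Delta_j$ in place of $\Delta_j$ and $M_t$ in place of $M$. Taking $g=\re(\varpi g_t)$ and using (\ref{compare}), we get
\[
\Bigl|\sum_{j=0}^2\Delta_j\,\nu^j(1-i)^j\Bigr|\le C\eta_ne^{-\nu K}+o(|\Delta|).
\]
A real quadratic polynomial is determined by its values at $1-i$ and $\frac34(1-i)$. Hence $|\Delta|\le C\eta_ne^{-3K/4}$, and the remainder in (\ref{taylor}) is $o(\eta_n)$.

{\it Step 3: the constants.} Let $r=\eta_n/|M|$. Define real numbers $\varrho,y_0,y_1$ by
\[
\Delta=\varrho\,(K+b_0,\ b_1-K,\ K/2)+(y_0,y_1,0).
\]
For the test functions with $t=\tau$, (\ref{compare}) becomes
\[
|\varrho D+y_0F_0+y_1F_1|\le(2+o(1))\,\eta_n.
\]
For $g=\re(\varpi g_\tau)$ we have $\mathcal E(1+i)=\varpi+o(1)$ and $\mathcal E'(1+i)=o(1)$. Lemma \ref{lem:saddle} and a suitable choice of $\varpi$ give
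\[
|y_0|+|y_1|\le Cr+o(|\varrho|).
\]
For $g=\re(\varpi g^\sharp)$ we have $\mathcal E(1+i)=o(1)$ and $\mathcal E'(1+i)=\varpi/(2i)+o(1)$. In the same way,
\[
\bigl(2^{-1/2}-o(1)\bigr)|\varrho|\le(2+o(1))\,r+o(|y_0|+|y_1|).
\]
Thus $|\varrho|\le(2\sqrt2+o(1))r$ and $y_0,y_1=O(r)$. Consequently
\[
\max\{|\Delta_0|,\ |\Delta_1|,\ 2|\Delta_2|\}\le(2\sqrt2+o(1))\,Kr.
\]

Finally, Step 1 gives $d=\delta_n+o(L^{-1/2})$ and $\theta'(v)=\kappa(v)+o(1/L)$. By the definition of $\tau$,
\[
\lambda\sim\lambda_n,\qquad K=\delta_n\sqrt{\lambda_n}+O(\delta_n^21_{\{\beta>0\}})+o(1).
\]
If $\beta=0$, then $\theta''(v)/\theta'(v)=-1/v+1/(2(A-v))$. In all cases, therefore,
\[
r=r_n\exp\{O(\delta_n^21_{\{\beta>0\}})+o(1)\}.
\]
Insert these relations and $1-\tilde\eps\ge1-\eta_n$ into (\ref{Delta}). \qed

\subsection{Proof of Lemma \ref{lem:lower}}

{\it The null components.} For (a), fix $(u,v)$ in the interior of $U\times V$. For (b), let $(u,v)$ be the prescribed pair. Take $\bar v=v$, $t=L$, $d=\delta_n$ and $b=u+\delta_n$. Then $\lambda=\lambda_n$, and
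\[
r:=\eta_n/|M|=r_n\exp\{O(\delta_n^21_{\{\beta>0\}})\}.
\]
Note that $n^{-1/2}=o(r)$. Fix $\iota\in(0,1/4)$, on which constants may now depend. Put $\tilde\eps=(1-\iota)\eta_n$. Define $\eps,\tilde d,\tilde v$ through (\ref{Delta}), with
\[
\Delta=
\begin{cases}
-2\sqrt2(1-4\iota)\,r\,(K+b_0,\ b_1-K,\ K/2)&\mbox{for (a)},\\
-2(1-4\iota)\,r\,(1,0,0)&\mbox{for (b)}.
\end{cases}
\]
For large $n$ we have $\tilde d\ge d$ and $(b-\tilde d,\tilde v)\in U\times V$. Both $|\Delta|$ and $|M||\Delta|^2$ are $o(\eta_n)$. We work with densities of $y=b-x$. Let
\[
h(y)=(1-\tilde\eps)\phi_{\tilde v}(y-\tilde d)-(1-\eps)\phi_v(y-d).
\]
Then $\|h\|_1=O(|\Delta|)=o(\eta_n)$.

Suppose that $g$ is $L$-admissible and $\|G\|\le1$. Lemma \ref{lem:saddle} gives $|F_0|\le(1+o(1))|M|$ and $|D|\le(2^{-1/2}+o(1))|M|$. The expansion (\ref{taylor}) holds with $L$ in place of $\tau$. So for large $n$,
\begin{equation}\label{dual}
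\Bigl|\int gh\Bigr|\le m:=2(1-3\iota)\eta_n.
\end{equation}

{\it Matching on $y>0$.} Let
\[
f_*(y)=\tfrac12\phi_v(y-d)+\iota\eta_n\phi_A(y),\qquad N=\eta_n\sqrt n\,L.
\]
By (\ref{weight}), $f_*\ge n^{1-2\beta}\omega_L^{-2}/C$ on $(0,\infty)$. So every real $g$ on $(0,\infty)$ with $\|G\|\le1$ and $\int g^2f_*\le N^2$ is $L$-admissible. By (\ref{dual}) and homogeneity,
\begin{equation}\label{support}
\int_0^\infty gh\le m\Bigl[\|G\|+N^{-1}\Bigl(\int_0^\infty g^2f_*\Bigr)^{1/2}\Bigr]\qquad\mbox{for all }g\in L^2(f_*\,dy).
\end{equation}

The real Hilbert space $\mathcal H=L^2((0,\infty),dy/f_*)$ has dual $L^2(f_*\,dy)$. It contains $h$ and every $\phi_s$ with $0<s\le A$. The bracket in (\ref{support}) is the support function of the convex set
\[
\Bigl\{\sum_jc_j\phi_{s_j}+k:\ \sum_j|c_j|\le1,\ \ 0<s_j\le A,\ \ \|k\|_{\mathcal H}\le1/N\Bigr\},
\]
where the sums are finite. By the Hahn--Banach theorem, $h/m$ lies in the closure of this set. Thus, on $(0,\infty)$,
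\[
h=\sum_jc_j\phi_{s_j}+k,\qquad\sum_j|c_j|\le m,\qquad
\|k\|_1\le\|k\|_{\mathcal H}\le2m/N=o(n^{-1/2}).
\]
Extend $k$ by zero to $y<0$.

{\it Matching on $y<0$.} Let $h_-=(h-\sum_jc_j\phi_{s_j})1_{\{y<0\}}$. The sum is an even function, so $h_-(y)=h(y)-h(-y)+k(-y)$ for $y<0$. Hence $\|h_-\|_1=o(\eta_n)$. Choose $s_0\in(0,A]$ so small that $k_1=h_--h_-*\phi_{s_0}$ has $\|k_1\|_1\le n^{-2}$.

For a measure $\mu$ on $(-\infty,0]\times(0,A]$, write $\phi^\mu(y)=\int\phi_s(y-z)\,d\mu(z,s)$. Let $\mu$ be the signed measure with mass $c_j$ at $(0,s_j)$ and density $h_-(z)$ on the line $s=s_0$. Then
\[
h=\phi^\mu+k+k_1\qquad\mbox{on }\mathbb R.
\]
The total variation of $\mu$ is at most $m+o(\eta_n)$. Its total signed mass is $\int(h-k-k_1)=o(\eta_n)$. So each of its positive and negative parts $\mu^\pm$ has mass at most $(1-3\iota+o(1))\eta_n$.

{\it The two densities.} Let $m_0$ be $\eps$ minus the mass of $\mu^+$. Then $m_0\ge\iota\eta_n$ for large $n$. Define the density
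\[
f=(1-\eps)\phi_v(\cdot-d)+\phi^{\mu^+}+m_0\phi_A.
\]
It satisfies $f\ge f_*$, and
\[
f+k+k_1=(1-\tilde\eps)\phi_{\tilde v}(\cdot-\tilde d)+\phi^{\mu^-}+m_0\phi_A.
\]
Let $\tilde f$ be this last function divided by its integral, which is $1+o(n^{-1/2})$. Its proportion of non-null effects is $\tilde\eps+o(n^{-1/2})$.

Return to the variable $x=b-y$. All non-null means are at least $b$, both null means are at most $b-\delta_n$, and all variances are at most $A$. So both densities belong to $\Lambda_n$. Moreover, $|(f+k)_+^{1/2}-f^{1/2}|\le|k|/f^{1/2}$, and adding $k_1$ changes the square root by at most $|k_1|^{1/2}$. Therefore
\[
\|\tilde f^{1/2}-f^{1/2}\|_2\le\|k\|_{\mathcal H}+\|k_1\|_1^{1/2}+o(n^{-1/2})=o(n^{-1/2}).
\]
By (\ref{Delta}), the parameters differ by the amounts claimed, up to factors $1-O(\iota)$. Also $\tilde v-v=o(1/L)$, so the rates at $f$ and $\tilde f$ are asymptotically equal. Letting $\iota\to0$ sufficiently slowly completes the proof. \qed

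\subsection{Proof of Theorems \ref{thm:null}, \ref{thm:known} and \ref{thm:unknown}}

For the pairs in Lemma \ref{lem:lower}, the total variation distance between the laws of $(X_1,\ldots,X_n)$ tends to $0$. Hence every estimator satisfies
\[
E_f|\hat T-T(f)|+E_{\tilde f}|\hat T-T(\tilde f)|\ge(1-o(1))\,|T(f)-T(\tilde f)|.
\]
Each of the four normalized minimax risks is therefore at least $1/B-o(1)$.

On the event $f\in\mathcal C_n$, the error of (\ref{midrange}) is at most half the length of the range of $T$ over $\mathcal C_n$. By Lemma \ref{lem:upper}, this is at most $(B+o(1))a_n^T(f)$. The error is always bounded, so by Lemma \ref{lem:stoch}(a) the complementary event contributes $O(n^{-2})=o(a_n^T)$ to the risk. This proves Theorems \ref{thm:null} and \ref{thm:unknown}.

For the estimator (\ref{linear}), Lemmas \ref{lem:saddle} and \ref{lem:chirp} give $F(\delta_n,\so^2)\sim|M|$ and $\|G\|\le1+o(1)$. By (\ref{bias}), the bias is at most $(1+o(1))\eta_n/|M|$ in absolute value. With $b=\uo+\delta_n$, Lemma \ref{lem:stoch}(b) and (\ref{size}) give
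\[
E_f\,g(b-X_1)^2=\int_0^\infty2g(y)g'(y)\Phi_f(b-y)\,dy\le CL^{-8}n\eta_n^2.
\]
So the standard deviation of (\ref{linear}) is $o(\eta_n/|M|)$. As at the end of the proof of Lemma \ref{lem:upper}, $\eta_n/|M|\le(B+o(1))r_n$. This proves Theorem \ref{thm:known}. \qed

\subsection{Proof of Corollary \ref{cor:threshold}}

Under (\ref{delta}) we have $a_n^\eps=o(\eta_n)$ uniformly in $\so^2\in V$, which gives sufficiency.

Conversely, suppose that $\delta_n\sqrt L$ is bounded along a subsequence. Suppose also that, for a known null, some estimator has worst-case risk at most $e_n\eta_n$, where $0<e_n\to0$. Choose $\delta_n'\to0$ such that $\delta_n'\sqrt L\to\infty$ so slowly that $e^{-\delta_n'\sqrt{\lambda_n}}/e_n\to\infty$. Eventually $\delta_n'\ge\delta_n$ along the subsequence, so the class with gap $\delta_n'$ is contained in the class with gap $\delta_n$. This contradicts the lower bound in Theorem \ref{thm:known}. The problem with an unknown null is at least as hard. \qed

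\end{document}
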